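# A DIRECT PROOF OF THE FIRST-ORDER OPTIMALITY CONDITIONS FOR MATHEMATICAL PROGRAMS WITH SECOND-ORDER CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Zhou obtained explicit strong, Mordukhovich, and Clarke (S, M, and C) stationary conditions for mathematical programs with second-order cone complementarity constraints and continuously differentiable data. They showed that each is necessary for local optimality under a suitable constraint qualification. Their proof rests on the coderivatives and the generalized Jacobian of the projection onto the cone. We prove the same theorems, under the same assumptions, without differentiating the projection. The normal cones are read off from a decomposition of the complementarity set into two convex cones and a smooth manifold. One quadratic penalty argument then covers all three constraint qualifications for M-stationarity. The calmness assumption used for C-stationarity is shown to imply M-stationarity, so the C-stationary condition needs no separate derivation. We also give a short proof that the classical Karush–Kuhn–Tucker (KKT) condition implies S-stationarity, that the converse holds when all cones have dimension at most 2, and that the converse can fail in every higher dimension.

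**Key words.** second-order cone complementarity constraints, necessary optimality conditions, normal cones, Clarke calmness, S-, M-, and C-stationary conditions

## 1. Introduction

The subject of this paper is the problem

$$
\text{(SOCMPCC)}\qquad
\begin{aligned}
\min\ & f(z)\\
\text{s.t. }\ & g(z)\le 0,\quad h(z)=0,\\
&\mathcal K_i\ni G_i(z)\perp H_i(z)\in\mathcal K_i,\quad i=1,\dots,J.
\end{aligned}
$$

The mappings $f,g,h,G_i,H_i$ are continuously differentiable on $\mathbb R^n$, with values in $\mathbb R,\mathbb R^p,\mathbb R^q,\mathbb R^{m_i},\mathbb R^{m_i}$, respectively. The set

$$\mathcal K_i:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m_i-1}\mid x_1\ge\|x_2\|\}$$

is the second-order cone, understood as $\mathbb R_+$ if $m_i=1$. When all $m_i=1$, the problem is an ordinary mathematical program with complementarity constraints (MPCC).

Robinson's constraint qualification fails at every feasible point of the natural convex cone formulation of SOCMPCC [8, Proposition 3.1]. One therefore writes the $i$th complementarity constraint as $(G_i(z),H_i(z))\in\Omega_i$, where

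$$\Omega_i:=\{(x,y)\in\mathcal K_i\times\mathcal K_i\mid x\perp y\},$$

and expresses stationarity through the normal cones of $\Omega_i$. The main difficulty is to make these cones explicit.

The established route has three stages. Outrata and Sun [4] computed the directional derivatives and the coderivatives of the metric projection onto the second-order cone. Ye and Zhou [9], correcting Liang, Zhu, and Lin [2], converted these results into formulas for the normal cones of $\Omega_i$. In [8] they combined the formulas with a nonsmooth multiplier rule, a criterion for pseudo-Lipschitz continuity, and Robinson's theorem on polyhedral multifunctions. The C-stationary condition was derived there separately, through the generalized Jacobian of the projection. Strong stationarity has also been studied by Wachsmuth [7] and by Zhu, Zhang, Zhou, and Yang [11]. For MPCC, Harder [1] gave an elementary proof of M-stationarity.

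Here all three stages are replaced by a direct argument. Apart from the two convex cones on which $x$ or $y$ vanishes, the complementarity set is a smooth manifold with an explicit parametrization. Its normal cones can therefore be found from the definitions. We prove the following statements for a local minimizer $z^*$ of SOCMPCC. Together they make up the main result of [8], namely Theorems 4.4, 5.3, 5.7, and 6.3 of that paper.

- Under SOCMPCC-LICQ, $z^*$ is S-stationary (Theorem 3.3).
- The point $z^*$ is M-stationary if the formulation with the sets $\Omega_i$ is Clarke calm at $z^*$, if there is no nonzero abnormal multiplier, or if the constraint mappings are affine and all $m_i\le2$ (Theorem 4.2).
- If the formulation with the projection equation is Clarke calm at $z^*$, then $z^*$ is C-stationary. We show that it is even M-stationary, which is more than [8] concludes (Theorem 5.2).

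Except for this last strengthening, the statements are due to Ye and Zhou, and our contribution is the proof. Two ingredients are borrowed. The penalty argument in Lemma 2.1 is classical; see McShane [3] and the proof of [6, Theorem 6.14]. The idea of testing normals along pairs $(x',k\hat x')$ appears in the proof of [9, Theorem 3.1], where it gives one inclusion in one case. The remaining inclusions for the regular normal cone are obtained there from [4]. No result of [2, 4, 8, 9] is assumed in our proofs.

Section 2 contains the multiplier rule and the computation of the normal cones. Sections 3, 4, and 5 treat S-, M-, and C-stationarity. Section 6, which is not needed for these results, reproves the comparison with the classical KKT condition. The reformulation of MPCC in [8, section 8] is not revisited.

Our notation follows [8]. For $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}$ we put $\hat x:=(x_1,-x_2)$ and $x^\circ:=\{v\mid\langle v,x\rangle\le0\}$. The sets $\mathbb Rx$ and $\mathbb R_\pm x$ consist of the corresponding multiples of $x$. Norms are Euclidean, $\nabla F$ is the transposed Jacobian of $F$, and $\Pi_{\mathcal K}$ is the metric projection onto $\mathcal K$.

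## 2. Preliminaries

### 2.1. Background in variational analysis

For a closed set $D$ and $d\in D$, the regular and limiting normal cones are

$$
\begin{aligned}
\widehat N_D(d)&:=\{\lambda\mid\langle\lambda,d'-d\rangle\le o(\|d'-d\|)\text{ for }d'\in D\},\\
N_D(d)&:=\{\lim\lambda_k\mid \lambda_k\in\widehat N_D(d_k),\ d_k\in D,\ d_k\to d\}.
\end{aligned}
$$

Both depend only on the part of $D$ near $d$, and a regular normal to $D$ is a regular normal to every subset containing $d$. We use the following basic facts from [6, Chapter 6].

- For a convex set, both cones equal the normal cone of convex analysis.
- For a smooth submanifold, both equal the orthogonal complement of the tangent space.
- For a Cartesian product, each is the product of the corresponding cones of the factors.
- If a differentiable function $\varphi$ has a local minimum over $D$ at $d$, then $-\nabla\varphi(d)\in\widehat N_D(d)$.

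Consider the general problem

$$\text{(P)}\qquad \min f(z)\quad\text{s.t.}\quad F(z)\in D.$$

It is *Clarke calm* at a feasible point $z^*$ if there are $\varepsilon,\mu>0$ such that

$$f(z)-f(z^*)+\mu\|r\|\ge0\quad\text{whenever }\ \|z-z^*\|<\varepsilon,\ \ \|r\|<\varepsilon,\ \ F(z)+r\in D.$$

**Lemma 2.1.** *Let $f$ and $F$ be continuously differentiable, let $D$ be closed, and let $z^*$ be a local minimizer of* (P). *Assume one of the following.*

(a) *Problem* (P) *is Clarke calm at $z^*$.*

(b) *No nonzero $\lambda\in N_D(F(z^*))$ satisfies $\nabla F(z^*)\lambda=0$.*

(c) *The mapping $F$ is affine, and $\widehat N_D(\cdot)$ takes finitely many values, all polyhedral.*

*Then $\nabla f(z^*)+\nabla F(z^*)\lambda=0$ for some $\lambda\in N_D(F(z^*))$.*

*Proof.* Let $U$ be a closed ball centered at $z^*$ in which $z^*$ is optimal. For $k=1,2,\dots$, let $(z_k,d_k)$ minimize

$$f(z)+k\|F(z)-d\|^2+\|z-z^*\|^2$$

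over $U\times D$. A minimizer exists because $U$ is compact and the function is coercive in $d$. Put $r_k:=d_k-F(z_k)$. Comparison with $(z^*,F(z^*))$ gives

$$k\|r_k\|^2+\|z_k-z^*\|^2\le f(z^*)-f(z_k).\tag{1}$$

The right side is bounded, so $r_k\to0$. Every accumulation point $\bar z$ of $(z_k)$ is therefore feasible, and (1) gives $\|\bar z-z^*\|^2\le f(z^*)-f(\bar z)\le0$. Thus $z_k\to z^*$ and $d_k\to F(z^*)$. With $\lambda_k:=-2kr_k$, optimality in $d$ and in $z$ yields, for large $k$,

$$\lambda_k\in\widehat N_D(d_k),\qquad \nabla f(z_k)+\nabla F(z_k)\lambda_k=-2(z_k-z^*)\to0.\tag{2}$$

If $(\lambda_k)$ is bounded, any of its accumulation points is the required multiplier.

Under (a), inequality (1) gives $k\|r_k\|^2\le\mu\|r_k\|$ for large $k$, so $\|\lambda_k\|\le2\mu$.

Under (b), the sequence is also bounded. Otherwise we could divide (2) by $\|\lambda_k\|$ and pass to a subsequence, obtaining a unit vector that violates (b).

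Under (c), $\widehat N_D(d_k)$ equals a fixed polyhedral cone $Q$ along a subsequence, and so $Q\subset N_D(F(z^*))$. Since $\nabla F$ is constant, (2) puts $-\nabla f(z^*)$ in the closure of $\nabla F(z^*)Q$. This linear image of a polyhedral cone is closed. ∎

### 2.2. Normal cones to the second-order cone complementarity set

Let $\mathcal K$ be the second-order cone in $\mathbb R^m$, let $\Omega$ be its complementarity set, and put

$$C:=\{(1,w)\mid w\in\mathbb R^{m-1},\ \|w\|=1\}.$$

This sphere is empty if $m=1$. The nonzero boundary points of $\mathcal K$ are the vectors $s\xi$ with $s>0$ and $\xi\in C$. Each $\xi=(1,w)\in C$ gives an orthogonal decomposition

$$\mathbb R^m=\mathbb R\xi\oplus\mathbb R\hat\xi\oplus T_\xi,\qquad T_\xi:=\{(0,e)\mid e\perp w\}.$$

The space $T_\xi$ is the tangent space to $C$ at $\xi$, and $\hat\eta=-\eta$ for $\eta\in T_\xi$.

For nonzero $x,y\in\mathcal K$ we have $\langle x,y\rangle\ge x_1y_1-\|x_2\|\|y_2\|\ge0$. Both inequalities are equalities exactly when $x,y$ lie on the boundary and $x_2,y_2$ point in opposite directions. Hence

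$$\Omega=(\mathcal K\times\{0\})\ \cup\ (\{0\}\times\mathcal K)\ \cup\ \{(s\xi,t\hat\xi)\mid s,t>0,\ \xi\in C\}.\tag{3}$$

Since $\mathcal K$ is self-dual, $N_{\mathcal K}(x)=-\mathcal K\cap x^\perp$. This cone is $\{0\}$ at interior points, $\mathbb R_-\hat\xi$ at $s\xi$, and $-\mathcal K$ at the origin.

For $\xi\in C$ and $\alpha\in[0,1]$, define the subspace

$$L(\xi,\alpha):=\{(u,v)\mid u\perp\xi,\ v\perp\hat\xi,\ \alpha\hat u+(1-\alpha)v\in\mathbb R\xi\}.$$

The first two conditions say that $u=\rho\hat\xi+\eta'$ and $v=\sigma\xi+\eta''$ with $\rho,\sigma\in\mathbb R$ and $\eta',\eta''\in T_\xi$. The third then reads $\alpha\eta'=(1-\alpha)\eta''$. Setting $\eta=\eta'+\eta''$, we obtain

$$L(\xi,\alpha)=\{(\rho\hat\xi+(1-\alpha)\eta,\ \sigma\xi+\alpha\eta)\mid\rho,\sigma\in\mathbb R,\ \eta\in T_\xi\}.\tag{4}$$

In particular, $L(\xi,1)=\mathbb R\hat\xi\times\hat\xi^\perp$ and $L(\xi,0)=\xi^\perp\times\mathbb R\xi$.

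The next two propositions are the formulas of [9], quoted in [8] as Propositions 2.3 and 2.4.

**Proposition 2.2.** *Every $(x,y)\in\Omega$ has one of the following types, where $s,t>0$ and $\xi\in C$, and its regular normal cone is as shown.*

| Type | $(x,y)$ | $\widehat N_\Omega(x,y)$ |
|---|---|---|
| 1 | $x\in\operatorname{int}\mathcal K,\ y=0$ | $\{0\}\times\mathbb R^m$ |
| 1′ | $x=0,\ y\in\operatorname{int}\mathcal K$ | $\mathbb R^m\times\{0\}$ |
| 2 | $(s\xi,0)$ | $\mathbb R_-\hat\xi\times\hat\xi^\circ$ |
| 2′ | $(0,t\hat\xi)$ | $\xi^\circ\times\mathbb R_-\xi$ |
| 3 | $(s\xi,t\hat\xi)$ | $L(\xi,\alpha)$ with $\alpha=s/(s+t)$ |
| 4 | $(0,0)$ | $(-\mathcal K)\times(-\mathcal K)$ |

*Proof.* The list is complete by (3). The primed types follow from the unprimed ones by exchanging $x$ and $y$.

*Type 1.* Near $(x,y)$, the set $\Omega$ coincides with $\mathbb R^m\times\{0\}$.

*Type 2.* The set $\Omega$ contains $\mathcal K\times\{0\}$ and $\{x\}\times\mathbb R_+\hat\xi$. A regular normal $(u,v)$ therefore satisfies $u\in N_{\mathcal K}(x)=\mathbb R_-\hat\xi$ and $\langle v,\hat\xi\rangle\le0$.

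Conversely, take such a pair and let $(x',y')\to(x,0)$ in $\Omega$. Then $\xi':=x'/x_1'\to\xi$. Also $y'=y_1'\hat\xi'$, trivially if $y'=0$ and by (3) otherwise. Hence

$$\langle u,x'-x\rangle+\langle v,y'\rangle\le y_1'\langle v,\hat\xi'\rangle\le y_1'\langle v,\hat\xi'-\hat\xi\rangle=o(\|y'\|).$$

*Type 3.* Near $(x,y)$, the set $\Omega$ coincides with the last set in (3). That set is a smooth submanifold, since its parametrization by $(s,t,\xi)$ has the smooth inverse $(x,y)\mapsto(x_1,y_1,x/x_1)$. Differentiating in $s$, $t$, and $\xi$ shows that the tangent space is spanned by

$$(\xi,0),\qquad(0,\hat\xi),\qquad(s\eta,-t\eta)\quad(\eta\in T_\xi).$$

A pair $(u,v)$ is orthogonal to these vectors exactly when $u=\rho\hat\xi+\eta'$ and $v=\sigma\xi+\eta''$ with $\eta',\eta''\in T_\xi$ and $s\eta'=t\eta''$. This describes $L(\xi,s/(s+t))$.

*Type 4.* We have $(\mathcal K\times\{0\})\cup(\{0\}\times\mathcal K)\subset\Omega\subset\mathcal K\times\mathcal K$. The two outer sets both have regular normal cone $(-\mathcal K)\times(-\mathcal K)$ at the origin. ∎

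**Proposition 2.3.** *At points of types 1, 1′, and 3, $N_\Omega=\widehat N_\Omega$. At points of types 2 and 2′,*

$$
\begin{aligned}
N_\Omega(s\xi,0)&=(\{0\}\times\mathbb R^m)\cup(\mathbb R_-\hat\xi\times\hat\xi^\circ)\cup L(\xi,1),\\
N_\Omega(0,t\hat\xi)&=(\mathbb R^m\times\{0\})\cup(\xi^\circ\times\mathbb R_-\xi)\cup L(\xi,0).
\end{aligned}
$$

*The cone $N_\Omega(0,0)$ is the union of all six cones in the table, with $\xi$ ranging over $C$ and $\alpha$ over $[0,1]$.*

*Proof.* Let $(x_k,y_k)\to(x,y)$ in $\Omega$, and let regular normals $(u_k,v_k)$ at these points converge to $(u,v)$. After passing to a subsequence, all the points have the same type, and the parameters $\xi_k,\alpha_k$ (where present) converge in the compact set $C\times[0,1]$. The relations defining each cone in the table are closed in $(u,v,\xi,\alpha)$. So $(u,v)$ belongs to the cone of that type with the limiting parameters.

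Conversely, along a sequence of constant type with constant $\xi_k$ and convergent $\alpha_k$, every element of the limiting cone is a limit of regular normals. For type 3 this follows from (4), and for the other types the cone is constant. It remains to list the types and limiting parameters that occur.

- Near a point of type 1, 1′, or 3, all points of $\Omega$ have that same type, and the parameters vary continuously.
- Near $(s\xi,0)$, only types 1, 2, and 3 occur, with $\xi_k\to\xi$ and $\alpha_k\to1$. They are realized by the sequences $((s+1/k,\,sw),0)$, $(s\xi,0)$, and $(s\xi,\hat\xi/k)$, where $\xi=(1,w)$. Type 2′ is symmetric.
- At the origin, every type and every $\xi$ occur, because scaling a point changes neither. Every $\alpha\in[0,1]$ is realized by $(\alpha_k\xi,(1-\alpha_k)\hat\xi)/k$ with $\alpha_k\in(0,1)$ and $\alpha_k\to\alpha$. ∎

## 3. S-stationary conditions

In sections 3–5, SOCMPCC is identified with (P) through

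$$F:=(g,h,G_1,H_1,\dots,G_J,H_J),\qquad D:=\mathbb R^p_-\times\{0\}\times\Omega_1\times\dots\times\Omega_J.$$

Following [8], we call this formulation M-SOCMPCC. At a feasible point $z^*$, all the stationarity notions below require a multiplier $\lambda=(\lambda^g,\lambda^h,\lambda_1^G,\lambda_1^H,\dots,\lambda_J^G,\lambda_J^H)$ with

$$
\begin{gathered}
\nabla f(z^*)+\nabla g(z^*)\lambda^g+\nabla h(z^*)\lambda^h+\sum_{i=1}^J\big(\nabla G_i(z^*)\lambda_i^G+\nabla H_i(z^*)\lambda_i^H\big)=0,\\
\lambda^g\ge0,\qquad\langle\lambda^g,g(z^*)\rangle=0.
\end{gathered}\tag{5}
$$

**Definition 3.1.** A feasible point $z^*$ is *S-stationary* if (5) has a solution with $(\lambda_i^G,\lambda_i^H)\in\widehat N_{\Omega_i}(G_i(z^*),H_i(z^*))$ for all $i$.

By Proposition 2.2, this is the explicit system of [8, Definition 4.2]. By the product rule, it says that $\nabla f(z^*)+\nabla F(z^*)\lambda=0$ for some $\lambda\in\widehat N_D(F(z^*))$.

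**Definition 3.2.** Call a component of $F$ *inactive* at $z^*$ if it is a function $g_j$ with $g_j(z^*)<0$, or a component of a mapping $G_i$ or $H_i$ whose value at $z^*$ lies in $\operatorname{int}\mathcal K_i$. All other components are *active*. *SOCMPCC-LICQ* holds at $z^*$ if the gradients of the active components are linearly independent there.

**Theorem 3.3.** *A local minimizer $z^*$ of SOCMPCC at which SOCMPCC-LICQ holds is S-stationary.*

*Proof.* We use the standard change of coordinates. Split $F=(F_A,F_I)$ into active and inactive components. Near a point of type 1 or 1′, the set $\Omega_i$ coincides with $\mathbb R^{m_i}\times\{0\}$ or $\{0\}\times\mathbb R^{m_i}$. So near $F(z^*)$, the set $D$ coincides with $D_A\times\mathbb R^{|I|}$ for a closed set $D_A$.

Choose a matrix $B$ such that $\Phi(z):=(F_A(z),Bz)$ has an invertible Jacobian at $z^*$. By the inverse function theorem, $\varphi:=f\circ\Phi^{-1}$ is continuously differentiable near $\Phi(z^*)$, and it has a local minimum over $D_A\times\mathbb R^{n-|A|}$ at that point. Hence $-\nabla\varphi(\Phi(z^*))=(\lambda_A,0)$ with $\lambda_A\in\widehat N_{D_A}(F_A(z^*))$.

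Differentiating $f=\varphi\circ\Phi$ gives $\nabla f(z^*)+\nabla F_A(z^*)\lambda_A=0$. Extending $\lambda_A$ by $\lambda_I=0$ gives the required element of $\widehat N_D(F(z^*))$. ∎

## 4. M-stationary conditions

**Definition 4.1.** A feasible point $z^*$ is *M-stationary* if (5) has a solution with $(\lambda_i^G,\lambda_i^H)\in N_{\Omega_i}(G_i(z^*),H_i(z^*))$ for all $i$. *SOCMPCC-NNAMCQ* holds at $z^*$ if the same system, with $\nabla f(z^*)$ deleted, has only the zero solution.

By Proposition 2.3, M-stationarity is the explicit system of [8, Definition 5.1].

**Theorem 4.2.** *A local minimizer $z^*$ of SOCMPCC is M-stationary in each of the following cases.*

(a) *M-SOCMPCC is Clarke calm at $z^*$.*

(b) *SOCMPCC-NNAMCQ holds at $z^*$.*

(c) *The mappings $g,h,G_i,H_i$ are affine and $m_i\le2$ for all $i$.*

*Proof.* By the product rule, M-stationarity is the conclusion of Lemma 2.1, and (a) and (b) are the first two hypotheses of that lemma. For (c), note that if $m\le2$, then $\mathcal K$ is polyhedral, $C$ has at most two points, and $T_\xi=\{0\}$. By (4), $L(\xi,\alpha)$ is then independent of $\alpha$, so the table in Proposition 2.2 contains finitely many cones, all polyhedral. The same holds for the values of $\widehat N_D$, and Lemma 2.1(c) applies. ∎

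## 5. C-stationary conditions

Put $R(x,y):=x-\Pi_{\mathcal K}(x-y)$. The equation $R(x,y)=0$ says that $x\in\mathcal K$ and $-y\in N_{\mathcal K}(x)$, that is, $(x,y)\in\Omega$. Let $R_i$ denote this mapping for $\mathcal K_i$. The formulation C-SOCMPCC of [8] is (P) with the constraints

$$g(z)\le0,\qquad h(z)=0,\qquad R_i(G_i(z),H_i(z))=0,\quad i=1,\dots,J.$$

**Definition 5.1** ([8, Definition 6.1]). A feasible point $z^*$ is *C-stationary* if (5) has a solution such that, for each $i$, the pairs $(x,y)=(G_i(z^*),H_i(z^*))$ and $(u,v)=(\lambda_i^G,\lambda_i^H)$ satisfy $\langle u,v\rangle\ge0$ and the following conditions:

- $(u,v)$ lies in the cone listed in Proposition 2.2 if $(x,y)$ has type 1, 1′, or 3;
- $u\in\mathbb R\hat x$ if $(x,y)$ has type 2, and $v\in\mathbb R\hat y$ if it has type 2′.

**Theorem 5.2.** *Every M-stationary point is C-stationary. If C-SOCMPCC is Clarke calm at a feasible point $z^*$, then so is M-SOCMPCC. Consequently, a local minimizer at which C-SOCMPCC is Clarke calm is both M- and C-stationary.*

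*Proof.* By (4), $\langle u,v\rangle=\alpha(1-\alpha)\|\eta\|^2\ge0$ on $L(\xi,\alpha)$. On the other cones in the table, $\langle u,v\rangle\ge0$ is immediate. The remaining requirements of Definition 5.1 can be read from Proposition 2.3. This proves the first assertion.

Now let C-SOCMPCC be Clarke calm at $z^*$ with constants $\varepsilon,\mu$. Suppose that $\|z-z^*\|<\varepsilon$ and $F(z)+r\in D$, where $r=(r^g,r^h,r_1,\dots,r_J)$, $r_i\in\mathbb R^{2m_i}$, and $\|r\|<\varepsilon/3$. Projections onto convex sets are nonexpansive, so $R_i$ is Lipschitz with constant 3. Since $R_i$ vanishes on $\Omega_i$, the vector $r_i':=-R_i(G_i(z),H_i(z))$ satisfies $\|r_i'\|\le3\|r_i\|$.

Thus $z$ is feasible for C-SOCMPCC perturbed by $(r^g,r^h,r_1',\dots,r_J')$, a vector of norm at most $3\|r\|<\varepsilon$. It follows that $f(z)-f(z^*)+3\mu\|r\|\ge0$, so M-SOCMPCC is Clarke calm at $z^*$. The last assertion now follows from Theorem 4.2(a). ∎

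The opposite implication between the two calmness conditions is [8, Proposition 7.6(b)]; see also the residual estimate in [10, section 1]. The two conditions are therefore equivalent.

## 6. Connections with the classical KKT condition

The formulation K-SOCMPCC of [8] is (P) with the convex cone constraints

$$g(z)\le0,\qquad h(z)=0,\qquad\sum_{i=1}^J\langle G_i(z),H_i(z)\rangle\le0,\qquad G_i(z),H_i(z)\in\mathcal K_i.$$

Its classical KKT condition at $z^*$ is (5) with

$$\lambda_i^G\in N_{\mathcal K_i}(G_i(z^*))+\gamma H_i(z^*),\qquad\lambda_i^H\in N_{\mathcal K_i}(H_i(z^*))+\gamma G_i(z^*)$$

for a single $\gamma\ge0$ and all $i$. For $(x,y)\in\Omega$, put

$$\Lambda(x,y):=(N_{\mathcal K}(x)+\mathbb R_+y)\times(N_{\mathcal K}(y)+\mathbb R_+x).$$

**Definition 6.1.** A feasible point $z^*$ is *K-stationary* if (5) has a solution with $(\lambda_i^G,\lambda_i^H)\in\Lambda(G_i(z^*),H_i(z^*))$ for all $i$, where $\Lambda$ is formed with $\mathcal K_i$.

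Substituting the formula for $N_{\mathcal K}$ shows that at points of types 1, 2, 3, and 4, the cone $\Lambda(x,y)$ equals

$$\{0\}\times\mathbb R^m,\qquad\mathbb R_-\hat x\times(-\mathcal K+\mathbb R_+x),\qquad\mathbb R\hat x\times\mathbb R\hat y,\qquad(-\mathcal K)\times(-\mathcal K),$$

respectively. The primed types are symmetric. So Definition 6.1 agrees with [8, Definition 3.2]. The following theorem contains Theorem 3.4 and Corollary 7.4 of [8].

**Theorem 6.2.**

(a) *K-stationarity is equivalent to the classical KKT condition. It holds at every local minimizer at which K-SOCMPCC is Clarke calm.*

(b) *Every K-stationary point is S-stationary. The converse holds if all $m_i\le2$.*

(c) *For each $m\ge3$, some SOCMPCC with a single cone of dimension $m$ has a global minimizer that is S-stationary but not K-stationary.*

*Proof.* (a) For $(x,y)\in\Omega$ we have $-y\in N_{\mathcal K}(x)$, so the set $N_{\mathcal K}(x)+\gamma y$ increases with $\gamma$. One sufficiently large $\gamma$ therefore serves all $2J$ inclusions. The second assertion is Lemma 2.1(a), applied to K-SOCMPCC.

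(b) Let $(u,v)\in\Lambda(x,y)$, and choose a common $\gamma$ as in (a). For $(x',y')\in\Omega$,

$$\langle u,x'-x\rangle+\langle v,y'-y\rangle\le\gamma\big(\langle y,x'\rangle+\langle x,y'\rangle\big)=-\gamma\langle x'-x,y'-y\rangle.$$

The last term is of second order, so $(u,v)\in\widehat N_\Omega(x,y)$.

Conversely, let $m\le2$ and $(u,v)\in\widehat N_\Omega(x,y)$. Since $(\mathcal K\cap y^\perp)\times\{y\}\subset\Omega$, we have $u\in N_{\mathcal K\cap y^\perp}(x)$. The normal cone to an intersection of polyhedra is the sum of their normal cones [5, Corollary 23.8.1]. Hence $u\in N_{\mathcal K}(x)+\mathbb Ry=N_{\mathcal K}(x)+\mathbb R_+y$. The same argument applies to $v$.

(c) Fix $\xi\in C$ and a nonzero $\eta\in T_\xi$. Consider

$$\min\ -\langle\eta,\ y_1x+x_1y\rangle\quad\text{s.t.}\quad(x,y)\in\Omega,$$

with $z=(x,y)$, $G(z)=x$, and $H(z)=y$. The objective is a component of the Jordan product of $x$ and $y$, which is used in [11] to reformulate the constraint. By (3), it vanishes on $\Omega$, so $z^*=(\xi,\hat\xi)$ is a global minimizer. The only solution of (5) is $(\eta,\eta)$. It belongs to $L(\xi,\tfrac12)=\widehat N_\Omega(z^*)$, but not to $\Lambda(z^*)=\mathbb R\hat\xi\times\mathbb R\xi$. ∎
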